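\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\title{\bf The Minimal Degree of Constraints in Jackknife Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract: Empirical likelihood is easy to compute when the parameter is defined by finitely many linear constraints, possibly with nuisance parameters. Jackknife empirical likelihood and its adjusted version allow the constraints to be U-statistics. In this paper, we determine which parameters can be defined in these ways. An analytic functional is locally defined by finitely many non-degenerate constraints of degree $r$ if and only if its influence function of order $r+1$ is a finite sum of products of functions of fewer variables. Necessity holds for arbitrary nuisance parameters. Sufficiency gives a just-identified system near every distribution in a dense open set. The mean of a U-statistic meets the condition only when it is a polynomial in means of U-statistics of degree at most $r$. It follows that probability weighted moments and the area under the ROC curve cannot be given linear constraints, and that the survival probability under random censoring has no such constraints of any degree.

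\section{Introduction}
The empirical likelihood (EL) of Owen (1988) owes much of its range to Qin and Lawless (1994), who allowed the parameter to be defined by estimating equations. For a fixed value of the nuisance parameters, these equations are linear constraints on the weights. Many nonlinear problems can be put in this form. The variance, for instance, needs two linear constraints once the mean is introduced as a nuisance parameter. For U-statistics where no such device was known, Jing et al. (2009) proposed the jackknife empirical likelihood (JEL). Li et al. (2016) and Peng and Tan (2018) extended it to estimating equations that are U-statistics. Chen and Ning (2016) combined JEL with the adjustment of Chen et al. (2008). They noted that the resulting adjusted JEL (AJEL) applies wherever JEL is used through U-statistics, and they proposed to study more general statistics.

However, these methods all take the constraints as given. They do not tell us when a nonlinear constraint can be switched to linear ones, or which parameters can be reached through U-statistics at all. Without nuisance parameters there is a classical result of this kind. A functional is the mean of a U-statistic of degree $r$ when it is a polynomial of degree $r$ in the distribution (Halmos, 1946), so that its derivative of order $r+1$ vanishes. With nuisance parameters, the closest work is in forecast evaluation, starting with Osband (1985) and Lambert et al. (2008). Frongillo and Kash (2021) studied how many linear equations are needed to identify a property. Their lower bounds for Bayes risks show that strictly concave functionals need infinitely many. Casalaina-Martin et al. (2017) allowed several observations per equation and used real algebraic geometry to obtain bounds for particular properties on finite sample spaces. To our knowledge, no necessary and sufficient condition has been given for a general class of functionals.

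In this paper, we give such a condition for every degree $r$ and every analytic functional. The derivative of order $r+1$ need not vanish, but it must be a finite sum of products of terms of lower order. The harder direction is to construct estimating equations from this pointwise condition. We show that the level sets of the functional contain large cones of complex lines, and we assemble these cones into a real system of equations.

The proofs use ideas from algebra and geometry. The least number of products in such a sum is known as the Schmidt rank or strength (Schmidt, 1985; Ananyan and Hochster, 2020; Kazhdan and Ziegler, 2020). Our Lemma \ref{regular} is a version, for analytic families of kernels, of the regularization used in those papers. We prove it by the diagonalization method of Brauer (1945) and Birch (1957). The proof of Theorem \ref{ustat} adapts the use of derivations in Erman et al. (2019). Lemma \ref{lines} is a higher order form of the classical argument that a degenerate Gauss map has flat fibers (Hartman and Nirenberg, 1959; Griffiths and Harris, 1979). Landsberg (1996) studied the related problem of recognizing complete intersections from their local geometry.

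The main results are stated in Section 2 and proved in the Appendix. Section 3 treats three examples. Section 4 considers a number of linear constraints that grows with the sample size, and Section 5 gives some discussion.

\section{Constraints of Minimal Degree}
Let $Z_1,\ldots,Z_n$ be a random sample. Let $g_\eta$ be a symmetric vector-valued kernel of degree $r$, indexed by $\eta$, with U-statistic $U_n(\eta)$. Put
\[
\widehat V_i(\eta)=nU_n(\eta)-(n-1)U_{n-1}^{(-i)}(\eta),\qquad \widehat V_{n+1}(\eta)=-a_nU_n(\eta),
\]
where $a_n>0$. If the parameter of interest is $t(\eta)$, the AJEL ratio is
\[
R(\theta)=\sup\left\{\prod_{i=1}^{n+1}(n+1)p_i:\ \sum_{i=1}^{n+1}p_i\widehat V_i(\eta)=0,\ t(\eta)=\theta\right\},
\]
where the supremum is over $\eta$ and probability vectors $p$. For $r=1$ we have $\widehat V_i(\eta)=g_\eta(Z_i)$, and no jackknife is needed. The ratio is aimed at the right parameter when the equations $\E g_\eta=0$ determine it. We now make this precise.

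Fix a distribution $P_0$ on any sample space. Let $H$ be the Banach space of functions $x\in L^\infty(P_0)$ with $\int x\,dP_0=0$. For $\|x\|<1$, put $dP_x=(1+x)dP_0$ and write $\E_x$ for expectation under $P_x$. A parameter is a non-constant function $\theta(x)$ on a connected open subset $\Omega$ of the unit ball of $H$. Open sets are always nonempty.

\begin{definition}
A system of degree $r$ for $\theta$ on an open set $O\subset\Omega$ consists of symmetric kernels $g_\eta\in L^2(P_0^r;\R^{k(\eta)})$ and numbers $t(\eta)$, with $\eta$ in an arbitrary set, such that:
\begin{enumerate}
\item[(i)] if $x\in O$ and $\E_xg_\eta=0$, then $\theta(x)=t(\eta)$;
\item[(ii)] for each $x\in O$ there is an $\eta$ such that $\E_xg_\eta=0$ and $\E_x(g_\eta\mid Z_1)$ has a nonsingular covariance matrix.
\end{enumerate}
The system is regular if $k(\eta)=k$, $\eta$ ranges over an open subset of $\R^k$, $g_\eta$ and $t(\eta)$ are analytic in $\eta$, and for each $x\in O$ the equations have exactly one solution, at which $\partial_\eta\E_xg_\eta$ is invertible.
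\end{definition}

The covariance condition is the vector form of the assumption $\sigma_g^2>0$ in Wilks' theorem for JEL and AJEL. It says that the components of $y\mapsto\E_yg_\eta$ have linearly independent differentials at $x$. For $r=1$ it is no restriction, because redundant equations can be deleted. For $r\ge2$ it excludes a trivial solution. On the real line, let $\eta$ range over all distribution functions and take
\[
g_\eta(z_1,z_2)=\int\{I(z_1\le s)-\eta(s)\}\{I(z_2\le s)-\eta(s)\}e^{-s^2}ds.
\]
This single degenerate equation identifies the whole distribution.

A \emph{form of degree $s$} is a function on $H$ of the type
\[
F(u)=\int\phi(z_1,\ldots,z_s)\,u(z_1)\cdots u(z_s)\,dP_0^s,\qquad \phi\in L^2(P_0^s).
\]
The kernel $\phi$ is unique when it is symmetric and centered in each argument. Its $L^2$ norm makes these forms a Banach space $\mathcal R_s$. A \emph{polynomial of degree at most $r$} is a constant plus forms of degrees $1,\ldots,r$. Expanding $\prod_i(1+x(z_i))$ shows that these polynomials are exactly the means $x\mapsto\E_xg$ of square integrable kernels of degree $r$. A form is \emph{decomposable} if it is a finite sum $\sum_jA_jB_j$, where all $A_j$ and $B_j$ are forms of positive degree. For $s=2$ this means that $\phi$ has finite rank.

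Write the Taylor expansion of the parameter as
\[
\theta(x+u)=\theta(x)+\theta_1(x;u)+\theta_2(x;u)+\cdots.
\]
We call $\theta$ an \emph{analytic functional} if it is real analytic on $\Omega$ and each $x\mapsto\theta_s(x;\cdot)$ is an analytic map into $\mathcal R_s$. Up to centering, the kernel of $s!\,\theta_s$ is the influence function of order $s$. Means of square integrable U-statistics, and analytic functions of finitely many such means, are analytic functionals. Our main result is the following.

\begin{theorem}\label{main}
Let $\theta$ be an analytic functional and let $r\ge1$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\theta$ has a system of degree $r$ on some open subset of $\Omega$.
\item[(b)] $\theta_{r+1}(x;\cdot)$ is decomposable for every $x$ in some open subset of $\Omega$.
\item[(c)] There is an integer $N$ for which no $x\in\Omega$ and no $v_1,\ldots,v_N$ in the complexification of $H$ satisfy
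\begin{equation}\label{fermat}
\theta_{r+1}\Big(x;\sum_{i=1}^Nc_iv_i\Big)=\sum_{i=1}^Nc_i^{r+1}\quad\mbox{for all }c\in\C^N.
\end{equation}
\item[(d)] Every point of a dense open subset of $\Omega$ has a neighborhood on which $\theta$ has a regular system of degree $r$.
\end{enumerate}
\end{theorem}

In particular, the constraints can be made linear exactly when the second order influence function has finite rank. The equivalence of (a) and (d) shows that infinite-dimensional nuisance parameters, or kernels that are discontinuous in $\eta$, never lower the degree. Statement (c) gives a test for impossibility that can be carried out at a single distribution.

The dense open set in (d) cannot be replaced by $\Omega$. Let $F_x$ be the distribution function of $P_x$, with $F_0$ continuous, and take $\theta(x)=\int(F_x-F_0)^2dF_0$. Then (b) holds with $r=2$. But the level set through $x=0$ is a single point, and finitely many non-degenerate equations have no isolated solution in $H$.

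For the parameters considered by Jing et al. (2009) and Chen and Ning (2016), the answer is global and explicit.

\begin{theorem}\label{ustat}
Let $\theta(x)=\E_xh(Z_1,\ldots,Z_m)$, with $h\in L^2(P_0^m)$ symmetric. Then $\theta$ has a system of degree $r$ on some open set if and only if
\[
\theta(x)=\Psi(\E_xh_1,\ldots,\E_xh_K)\quad\mbox{for all }x,
\]
for some polynomial $\Psi$ and square integrable kernels $h_j$ of degree at most $r$. For $r=1$ this says that $h$ is almost everywhere a finite sum of products $f_1(z_1)\cdots f_m(z_m)$.
\end{theorem}

Thus the device that works for the variance is the only way to lower the degree of a U-statistic. The next result concerns the number of equations. Its bounds do not depend on the sample space, so it is also informative when $P_0$ is an empirical distribution.

\begin{theorem}\label{count}
Let $\theta$ be an analytic functional.
\begin{enumerate}
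\item[(i)] If $\theta$ has a system of degree $r$ on $O$ with at most $k$ equations, then $\theta_{r+1}(x;\cdot)$ is a sum of at most $kr$ products for $x\in O$. Conversely, if it is a sum of at most $K$ products on an open set, the number of equations in (d) can be bounded in terms of $r$ and $K$ alone.
\item[(ii)] Let $\rho$ be the supremum over $\Omega$ of the rank of $\theta_2(x;\cdot)$. A system of degree one with at most $k$ equations requires $k\ge\rho/2$. If $\rho<\infty$, then (d) holds for $r=1$ with at most $\rho+1$ equations.
\end{enumerate}
\end{theorem}

For two samples, let $x=(x_1,x_2)$ perturb the two populations separately, and let the kernel of a form take arguments from either population. A constraint of degree $r$ is then a sum of two-sample U-statistics whose degrees satisfy $r_1+r_2\le r$. Non-degeneracy again means independence of the differentials. The three theorems hold with the same proofs, which use only that products of forms and contractions of forms with vectors of $H$ are bounded bilinear operations.

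\section{Examples}
In each example we find, for every $N$, directions $v_1,\ldots,v_N$ with
\[
\theta_s\Big(0;\sum_ic_iv_i\Big)=\sum_ib_ic_i^s,\qquad b_i\ne0.
\]
Multiplying each $v_i$ by a complex number gives (\ref{fermat}). Theorem \ref{main} then rules out systems of degree $s-1$ on every open set. It also rules out smaller degrees, since a kernel can be regarded as one of higher degree. The first two examples include the settings simulated by Chen and Ning (2016).

\begin{example}\label{pwm}(Probability Weighted Moment) Let $P_0$ be a continuous distribution on $\R$ with finite variance. For $m\ge2$, the minimal degree of
\[
\theta=\E\{ZF(Z)^{m-1}\}=\E\max(Z_1,\ldots,Z_m)/m
\]
is $m$.
\end{example}
Put $U(z)=\int_{-\infty}^zu\,dP_0$. Then $\theta_m(0;u)=-m^{-1}\int U(z)^mdz$. Take $N$ disjoint bounded intervals of positive probability and split each into two parts of equal probability. Let $v_i$ be $1$ on the left part of the $i$th interval, $-1$ on its right part, and $0$ elsewhere. The corresponding functions $U_i$ are nonnegative, nonzero, and vanish outside their own intervals. This gives the required diagonal form with $s=m$. Degree $m$ suffices because $\theta_{m+1}=0$.

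Choosing the constraints after seeing the data helps little. Let $P_0$ be the empirical distribution of $n$ distinct values, and consider the constraint $\sum_{i,j}p_ip_j\max(Z_i,Z_j)/2=\theta$. Here $\theta_2=-\frac12\int U^2dz$ has rank $n-1$. By Theorem \ref{count}, any exact linear reformulation needs at least $(n-1)/2$ constraints.

\begin{example}\label{roc}(Area Under the ROC Curve) Let the two populations $F_0$ and $G_0$ have densities that are both positive on some interval. Then $\theta=P(X<Y)$ has no system of linear constraints.
\end{example}
For a direction $(u,w)$ we have $\theta_2=\int Uw\,dG_0$, where $U(z)=\int_{-\infty}^zu\,dF_0$. Take $N$ disjoint subintervals and define $u_i$ on them as in Example \ref{pwm}. On the $i$th subinterval let $w_i$ be $U_i$ minus its conditional mean under $G_0$, and let $w_i=0$ elsewhere. The directions $(u_i,w_i)$ have no cross terms, and $\int U_iw_i\,dG_0>0$.

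\begin{example}(Survival Probability Under Censoring) Let $Z=(T,\delta)$ consist of an observed time and a failure indicator. Suppose that under $P_0$ the time $T$ is continuous, $0<P_0(T\le\tau)<1$, and $\pi(T)=P_0(\delta=1\mid T)$ lies in $(0,1)$. Then the survival probability at $\tau$, as estimated by the Kaplan--Meier method, has no system of any degree.
\end{example}
The survival probability is $e^{-\theta}$, where
\[
\theta(x)=\E_x\{\delta I(T\le\tau)/S_x(T)\},\qquad S_x(t)=P_x(T\ge t).
\]
A system for $e^{-\theta}$ gives one for $\theta$. Since $S_x$ is bounded away from zero up to $\tau$, a geometric series shows that $\theta$ is an analytic functional with bounded kernels. With $U(t)=\E_0\{uI(T\ge t)\}$,
\[
\theta_s(0;u)=\E_0\left[\delta I(T\le\tau)\left\{\frac{(-U(T))^s}{S_0(T)^{s+1}}+\frac{(-U(T))^{s-1}u}{S_0(T)^s}\right\}\right].
\]
Let $s\ge2$. If $u\in H$ vanishes unless $T$ lies in a given interval, then $U$ vanishes outside that interval. Directions belonging to disjoint intervals therefore have no cross terms. On any interval of positive probability below $\tau$, start with a direction $u$ for which $U\ne0$. Adding $c\{\delta-\pi(T)\}U(T)^{s-1}$ to $u$ leaves $U$ unchanged and changes $\theta_s$ by
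\[
(-1)^{s-1}c\,\E_0\big[\pi(T)\{1-\pi(T)\}U(T)^{2s-2}S_0(T)^{-s}\big].
\]
The expectation is positive, so some $c$ gives $\theta_s\ne0$. Hence (c) fails for every $r$.

\section{A Growing Number of Linear Constraints}
One may try to avoid the jackknife by using $k$ linear constraints that determine the parameter only approximately. For the first two examples we can give the exact order of the resulting error.

\begin{proposition}\label{sieve}
Let the base distributions be uniform on $[0,1]$, let $0<\varepsilon<1$, and consider any $k\ge1$ linear constraints that hold at $x=0$. They also hold at some $x$ with $\|x\|\le\varepsilon$ for which
\[
|\theta(x)-\theta(0)|\ge
\begin{cases}
\varepsilon^2/(192k^2)&\mbox{in Example \ref{pwm} with }m=2,\\
\varepsilon^2/\{16(k+1)\}&\mbox{in Example \ref{roc}.}
\end{cases}
\]
\end{proposition}

Both orders are attained, since all densities in the model are bounded by two. The integrals of $F$ over $k$ equal cells determine $\int_0^1F^2dz$ up to $O(k^{-2})$. The probabilities of about $k/2$ equal cells in each population determine $P(X<Y)$ up to $O(k^{-1})$.

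An error of $o(n^{-1/2})$ therefore requires $k/n^{1/4}\to\infty$ for the probability weighted moment and $k/n^{1/2}\to\infty$ for the area under the ROC curve. JEL and AJEL handle each of these parameters with one constraint of degree two.

\section{Discussion}
The minimal degree of the constraints for an analytic functional can be read from its influence functions. Finite rank at the second order describes the range of EL with linear constraints. Decomposability at some finite order describes the range of JEL and AJEL through U-statistics. By Example \ref{pwm}, each increase of the degree reaches new parameters. The censoring example shows that a basic parameter lies outside all of these classes. Thus the extension proposed by Chen and Ning (2016) cannot in general be obtained by rewriting the parameter through U-statistics.

The construction in Theorem \ref{main} is local, and for $r\ge2$ our bound on the number of equations is very large. Sufficiency uses analyticity, whereas the implication from (a) to (b) uses only a Taylor expansion of order $r+1$. We do not know whether finite smoothness is enough for sufficiency when $r\ge2$.

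\section*{Appendix}
We use the implicit function theorem, the identity theorem and the local holomorphic extension of real analytic maps between Banach spaces (for the last two, see Bochnak and Siciak, 1971). We write $H_\C$ for the complexification of $H$. A zero of a map into $\R^k$ or $\C^k$ is called \emph{regular} if the differential there is onto. Every point is a regular zero of an empty list of functions.

\begin{lemma}\label{division}
Work over $\R$ or $\C$, and let $s>r$. Let $q=(q_1,\ldots,q_k)$ be polynomials of degree at most $r$ with a regular zero at the origin. Suppose that
\[
f(u)=f_1(u)+\cdots+f_s(u)+o(\|u\|^s),
\]
where $f_j$ is a form of degree $j$, and that $f$ vanishes on $\{q=0\}$ near the origin. Then $f_s$ is a sum of at most $kr$ products of two forms of positive degree. If $q$ and the $f_j$ depend analytically on a parameter, then locally the factors can be chosen to do so.
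\end{lemma}

\begin{proof}
Let $\ell_a$ be the linear part of $q_a$. Choose vectors $e_b$ with $\ell_a(e_b)=\delta_{ab}$, and put $\Pi u=u-\sum_a\ell_a(u)e_a$. For a form $F$ of degree $j\ge1$, expanding $F(\Pi u)$ by multilinearity gives
\begin{equation}\label{divide}
F(u)-F(\Pi u)=\sum_a\ell_a(u)B_a(u).
\end{equation}
Here each $B_a$ is a form of degree $j-1$, built from the $\ell_b$ and from contractions of $F$ with the $e_b$.

We show by induction on $j\le s$ that there are polynomials $b_a$ such that $f-\sum_ab_aq_a$ has no Taylor terms of degree at most $j$. For $j=0$ take $b_a=0$. Suppose this holds for $j-1$, and let $F$ be the term of degree $j$ in the remainder. If all $\ell_a(w)=0$, the implicit function theorem gives a curve $cw+O(c^2)$ in $\{q=0\}$. Along this curve the remainder is zero and also equals $c^jF(w)+o(c^j)$. Hence $F(w)=0$, so $F\circ\Pi=0$. By (\ref{divide}), replacing $b_a$ by $b_a+B_a$ removes the term $F$.

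Comparing terms of degree $s$ now gives
\[
f_s=\sum_{a=1}^k\sum_{i=1}^rq_{a,i}\,b_{a,s-i},
\]
where the second subscript is the degree. Both factors have positive degree since $s>r$. When a parameter is present, the $e_b$ can locally be chosen analytic by inverting a $k\times k$ matrix. All the other operations are sums, products and contractions.
\end{proof}

A \emph{family} of degree $s$ on an open set $O\subset\Omega$ is a real analytic map $x\mapsto F(x;\cdot)$ into the complexification of $\mathcal R_s$. Families of degree zero are scalar functions. A \emph{field} is a real analytic map $O\to H_\C$. We often omit $x$ from the notation. A family \emph{splits} if it is a finite, possibly empty, sum of products of two families of positive degree. It \emph{lies in the ideal} of $G=(G_1,\ldots,G_k)$ if it equals $\sum_aB_aG_a$ for some families $B_a$. To \emph{shrink} is to replace $O$ by an open subset. By the implicit function theorem, a regular zero of $G(x_1;\cdot)$ extends to a field of regular zeros near $x_1$.

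\begin{lemma}\label{regular}
The following two statements hold for every $s\ge1$.

$(D_s)$ Let $F=(F_1,\ldots,F_p)$ be families of degree $s$, let $A$ be a finite list of families with degrees between $1$ and $s-1$, and let $w_1,\ldots,w_l$ be fields. After shrinking, one of the following holds.
\begin{enumerate}
\item[1.] Some combination $\sum_a\gamma_aF_a$ splits, where the $\gamma_a$ are analytic functions and one of them equals $1$.
\item[2.] There are fields $v_1,\ldots,v_p$ such that, at each $x$, the vectors $F(v_i)$ form a basis of $\C^p$ and
\begin{equation}\label{orth}
A\Big(w+\sum_ic_iv_i\Big)=A(w),\qquad F\Big(w+\sum_ic_iv_i\Big)=F(w)+\sum_ic_i^sF(v_i)
\end{equation}
for all $c\in\C^p$ and all $w$ in the span of the $w_j$.
\end{enumerate}

$(R_s)$ Let $\mathcal F$ be a finite set of families with degrees between $1$ and $s$. After shrinking, there is a finite list $G$ of families with degrees between $1$ and $s$ which has a field of regular zeros and whose ideal contains $\mathcal F$.
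\end{lemma}

\begin{proof}
The statement $(R_0)$ holds with the empty list. We assume $(R_{s-1})$ and prove first $(D_s)$ and then $(R_s)$.

For $(D_s)$, suppose that $v_1,\ldots,v_i$ have been found for some $0\le i<p$, so that (\ref{orth}) holds for them and $F(v_1),\ldots,F(v_i)$ are independent. Append them to the list of the $w_j$. After shrinking, Cramer's rule gives an analytic row vector $\gamma$, with one entry equal to $1$, that annihilates $F(v_1),\ldots,F(v_i)$. Put $w=\sum_jb_jw_j$ and expand
\[
A(w+v)-A(w)\qquad\mbox{and}\qquad F(w+v)-F(w)-F(v)
\]
in monomials of the $b_j$. As functions of $v$, the coefficients are finitely many families with degrees between $1$ and $s-1$. Apply $(R_{s-1})$ to them, obtaining a list $G$ and a field $u$ of regular zeros. Both displayed expressions vanish whenever $v$ is a multiple of a zero of $G$.

Suppose that $\gamma F(x;v)\ne0$ for some $x$ and some regular zero $v$ of $G(x;\cdot)$. Extend $v$ to a field $v_{i+1}$ of zeros of $G$, and shrink so that $\gamma F(v_{i+1})$ has no zero. Then $v_1,\ldots,v_{i+1}$ have the required properties. Otherwise $\gamma F$ vanishes at all regular zeros, and in particular at all zeros near $u(x)$. Apply Lemma \ref{division} with
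\[
q(v)=G(x;u(x)+v),\qquad f(v)=\gamma F(x;u(x)+v),\qquad r=s-1.
\]
Since $f_s=\gamma F$, the first alternative holds after shrinking. So at most $p$ steps prove $(D_s)$.

For $(R_s)$, use induction on the number $p$ of members $F_1,\ldots,F_p$ of $\mathcal F$ that have degree $s$. The case $p=0$ is $(R_{s-1})$. For $p>0$, apply $(R_{s-1})$ to the other members, obtaining a list $A$ with a field $u$ of regular zeros. After shrinking, there are finitely many constant vectors $e_j$ on whose span the differential of $A$ at $u$ is onto. Apply $(D_s)$ with the fields $u$ and $e_j$. If it produces fields $v_i$, append them and apply $(D_s)$ again to seek fields $v_i'$.

If the first alternative occurs in either application, remove the $F_a$ with coefficient $1$ from $\mathcal F$ and insert the factors of the splitting. The ideal of the new set contains $\mathcal F$, and $p$ has decreased, so the induction hypothesis applies. Otherwise fix $x$. Since the $F(v_i')$ form a basis, there are complex numbers $c_i$ with
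\[
\sum_ic_i^sF(v_i')=-F(u)-\sum_iF(v_i).
\]
By (\ref{orth}), the point $u+\sum_iv_i+\sum_ic_iv_i'$ is a zero of $G=(A,F)$. At this point the derivative of $G$ along $v_i$ is $(0,sF(v_i))$, and the derivative of $A$ along $e_j$ is the same as at $u$. The zero is therefore regular, and it extends to a field.
\end{proof}

In the next lemma, $D^s\theta(x)$ is the $s$th derivative as a symmetric multilinear map, and $u^s$ denotes $s$ copies of the argument $u$.

\begin{lemma}\label{lines}
Let $\theta$ and a vector-valued function $u$ be analytic on an open subset of $H$ or $H_\C$. Suppose that
\begin{equation}\label{singular}
D^{s+1}\theta(x)[u(x)^s,w]=0\quad\mbox{for all $x$ and $w$}
\end{equation}
when $s=r$. Then (\ref{singular}) holds for every $s\ge r$.
\end{lemma}

\begin{proof}
If (\ref{singular}) holds for $s$, then $D^{s+1}\theta(x)[u(x)^{s+1}]$ is identically zero. Differentiating in the direction $w$ gives
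\[
D^{s+2}\theta(x)[u(x)^{s+1},w]+(s+1)D^{s+1}\theta(x)[u(x)^s,Du(x)w]=0.
\]
The second term vanishes by (\ref{singular}), which proves the statement for $s+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (d) implies (a). Suppose that (a) holds on $O$. For $x\in O$ choose $\eta$ as in part (ii) of the definition. Apply Lemma \ref{division} with $q(u)=\E_{x+u}g_\eta$ and $f(u)=\theta(x+u)-\theta(x)$. We obtain
\begin{equation}\label{allorders}
\theta_s(x;\cdot)\mbox{ is decomposable for all $x\in O$ and all $s>r$},
\end{equation}
which includes (b).

Next suppose that (b) holds and (c) fails. For each $N$, fix vectors $v_1,\ldots,v_N$ that satisfy (\ref{fermat}) at some point. Let $\Delta_N(x)$ be the discriminant of the homogeneous polynomial $c\mapsto\theta_{r+1}(x;\sum_ic_iv_i)$. It is a polynomial in the coefficients, and it vanishes exactly when the gradient has a nonzero complex root. Thus $\Delta_N$ is analytic on $\Omega$ and is nonzero where (\ref{fermat}) holds. As $\Omega$ is connected, $\{\Delta_N\ne0\}$ is open and dense. By Baire's theorem, the open set in (b) contains a point $x$ at which all $\Delta_N$ are nonzero. Write $\theta_{r+1}(x;\cdot)=\sum_{j=1}^KA_jB_j$. For $N>2K$, the $2K$ factors have a common nonzero root $c\in\C^N$. The gradient vanishes there, which is a contradiction. Hence (b) implies (c).

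It remains to show that (c) implies (d). It is enough to find a regular system on an open subset of an arbitrary open set $O\subset\Omega$. We do this in three steps.

\emph{Step 1: cones in the level sets.} Apply $(D_{r+1})$ repeatedly with $p=1$, $F=\theta_{r+1}$ and $A$ empty, each time taking the fields already found as the $w_j$. If the second alternative occurred $N$ times, rescaling would give (\ref{fermat}). So, after shrinking, $\theta_{r+1}=\sum_jA_jB_j$ for families with degrees between $1$ and $r$. Apply $(R_r)$ to all the $A_j$ and $B_j$ together with $\theta_1,\ldots,\theta_r$. We obtain a list $G=(G_1,\ldots,G_k)$, a real point $x_0\in O$, and a regular zero $u_0\in H_\C$ of $G(x_0;\cdot)$.

The function $\theta$ and these finitely many families extend holomorphically to a ball $\mathbb B\subset H_\C$ centered at $x_0$. The splitting and the ideal memberships are analytic identities, so they remain true on $\mathbb B$ if it is small enough. We claim that
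\begin{equation}\label{cone}
\theta(x+cu)=\theta(x)\quad\mbox{if }x,\,x+cu\in\mathbb B\mbox{ and $u$ is a regular zero of }G(x;\cdot).
\end{equation}
Extend $u$ to a holomorphic field of zeros of $G$ near $x$. All $A_j$ and $B_j$ vanish on this field, so the differential of $\theta_{r+1}$ in its second argument also vanishes on it. This is (\ref{singular}) with $s=r$. Lemma \ref{lines} gives $\theta_s(x;u)=0$ for all $s>r$. The same holds for $1\le s\le r$, since these $\theta_s$ lie in the ideal of $G$. Thus $c\mapsto\theta(x+cu)$ has a constant Taylor series. Its domain is convex, and (\ref{cone}) follows.

\emph{Step 2: a complex system.} Let $L:\C^k\to H_\C$ be a linear right inverse of the differential of $G(x_0;\cdot)$ at $u_0$. Define
\[
\Gamma(\varepsilon,\eta,w)=G\big(x_0-\varepsilon(u_0+L\eta);\ u_0+L\eta+w\big).
\]
At the origin, $\Gamma=0$ and $\partial_\eta\Gamma$ is the identity. Hence $\Gamma=0$ has a small holomorphic solution $\eta(\varepsilon,w)$. Fix a small real $\varepsilon>0$ and put
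\[
x_\eta=x_0-\varepsilon(u_0+L\eta),\qquad q(\eta;y)=G\big(x_\eta;(y-x_\eta)/\varepsilon\big).
\]
Then $q(\eta;y)=\Gamma(\varepsilon,\eta,(y-x_0)/\varepsilon)$. It is a polynomial of degree at most $r$ in $y$, with coefficients analytic in $\eta$. For real $y$ near $x_0$ it has an analytic root $\eta(y)$ at which $\partial_\eta q$ is invertible. At this root, the pair $(x_\eta,(y-x_\eta)/\varepsilon)$ is close to $(x_0,u_0)$, so it is a regular zero of $G$. By (\ref{cone}),
\begin{equation}\label{link}
\theta(y)=\theta(x_{\eta(y)}).
\end{equation}

\emph{Step 3: a real system.} Regard $\eta$ and $q$ as vectors in $\R^{2k}$, and keep $y$ real. Since $D\eta=-(\partial_\eta q)^{-1}\partial_yq$, the real linear maps $D\eta$ and $\partial_yq$ have the same rank. Choose $y_1\in O$ near $x_0$ at which this rank takes its largest value $k'$. The rank is constant near $y_1$. So near $y_1$ we have $\eta(y)=\iota(\zeta(y))$, where $\zeta$ consists of $k'$ coordinates of $\eta$ with independent differentials and $\iota$ is analytic.

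Choose $k'$ real components $\tilde q$ of $q$ whose differentials in $y$ are independent at $(\eta(y_1),y_1)$. Put $Q(\zeta;y)=\tilde q(\iota(\zeta);y)$. Differentiating $Q(\zeta(y);y)=0$ gives
\[
\partial_\zeta Q\;D\zeta=-\partial_yQ.
\]
The right side has rank $k'$, so the square matrix $\partial_\zeta Q$ is invertible. On suitable neighborhoods of $\zeta(y_1)$ and $y_1$, the root $\zeta(y)$ is therefore unique and both rank conditions persist. Since $Q(\zeta;\cdot)$ is a real polynomial of degree at most $r$, we have $Q(\zeta;y)=\E_yg_\zeta$ for kernels $g_\zeta$ of degree $r$ that are analytic in $\zeta$. By (\ref{link}), these kernels and $t(\zeta)=\mathrm{Re}\,\theta(x_{\iota(\zeta)})$ form a regular system.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ustat}]
Let $F=(F_1,\ldots,F_K)$ be real forms with degrees between $1$ and $s$. Let $J$ index those of degree $s$, and let $\Psi$ be a polynomial. Expand $\Psi$ about $F(x)$. Its terms of order two or more contribute only products. Thus the Taylor term of degree $s$ of $\Psi\circ F$ at $x$ is
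\begin{equation}\label{chain}
\sum_{j\in J}(\partial_j\Psi)(F(x))\,F_j(u)+\mbox{a decomposable form}.
\end{equation}
If $\theta$ has the stated representation, apply this with $s=r+1$ and $J$ empty. Then (b) of Theorem \ref{main} holds.

Conversely, suppose that $\theta$ has a system of degree $r$ on $O$. Since $\theta$ is a polynomial on $H$, it has representations $\theta=\Psi\circ F$. Choose one in which the largest degree $s$ is minimal and, subject to this, $|J|$ is minimal. No nontrivial linear combination of the $F_j$, $j\in J$, is decomposable, for otherwise one of them could be eliminated.

Suppose that $s>r$. By (\ref{allorders}) and (\ref{chain}), for each $j\in J$ the function $(\partial_j\Psi)\circ F$ vanishes on $O$, and hence on $H$. Its Taylor terms are zero, so the same argument applies with $\partial_j\Psi$ in place of $\Psi$. By induction, every partial derivative of $\Psi$ of positive order in the variables of $J$ vanishes at every $F(x)$. Taylor's formula shows that $\Psi(F(x))$ does not change when these variables are replaced by zero. This contradicts the minimality of $s$. Hence $s\le r$.

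For $r=1$, each homogeneous part of $\theta$ is a polynomial in finitely many linear forms. The last assertion follows because $\theta$ determines its symmetric kernel almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
The first statement of (i) is the count in Lemma \ref{division}. For the converse, the discriminant argument gives (c) with $N=2K+1$. In the proof of Lemma \ref{regular}, the number of families and fields produced by each step is bounded in terms of the degree and the number supplied to that step. The same is true of the number of steps. By induction, the length $k$ of $G$ in Step 1 is bounded in terms of $r$ and $K$. Step 3 uses $k'\le2k$ equations.

For (ii), a sum of $k$ products of linear forms has rank at most $2k$. This bound extends from $O$ to $\Omega$, because the minors of $D^2\theta$ on fixed vectors are analytic. For the upper bound, consider the span of $\theta_1(x;\cdot)$ and all the linear forms $D^2\theta(x)[w,\cdot]$. Its dimension is at most $\rho+1$. In any given open set, take a point $x_0$ where this dimension is largest. A basis $G$ chosen from these forms at $x_0$, with fixed vectors $w$, remains a basis nearby. Every zero of $G$ is regular and annihilates $\theta_1$ and $D^2\theta$. So Lemma \ref{lines} gives (\ref{cone}) over $\R$. Step 2, carried out over $\R$ with $u_0=0$, then gives a regular system with at most $\rho+1$ equations.
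\end{proof}

\begin{proof}[Proof of Proposition \ref{sieve}]
Divide $[0,1]$ into $N$ equal cells. For $b\in[-1,1]^N$, let $u$ be $b_i$ on the left half of cell $i$ and $-b_i$ on its right half. Let $w=b_i$ on cell $i$. Then
\[
\frac12\int U^2dz=\frac{\sum_ib_i^2}{24N^3},\qquad\int Uw\,dz=\frac{\sum_ib_i^2}{4N^2}.
\]
An extreme point of the intersection of $[-1,1]^N$ with a subspace of codimension at most $j$ has at least $N-j$ coordinates equal to $\pm1$.

In Example \ref{pwm}, take $N=2k$ and the direction $v=u$. The constraints impose $k$ homogeneous linear conditions on $b$, so we can achieve $|\theta_2(0;v)|\ge1/(192k^2)$. In Example \ref{roc}, take $N=2(k+1)$ and $v=(u,w)$. There is one more condition, $\sum_ib_i=0$, and we can achieve $\theta_2(0;v)\ge1/\{16(k+1)\}$. In both cases $\theta$ is quadratic, so
\[
\theta(\varepsilon v)+\theta(-\varepsilon v)-2\theta(0)=2\varepsilon^2\theta_2(0;v).
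\]
One of the two points $x=\pm\varepsilon v$ therefore satisfies the bound.
\end{proof}

\end{document}
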